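# Single-pass transients of platoons with graded asymmetry in position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platoon of $N$ vehicles with friction, integral action and nonnegative nearest-neighbor weights, and ask how small its total absolute error can be after the leader starts to move. We begin with any tuning whose circular system is stable and whose velocity coupling does not favor the rear neighbor. We add a position asymmetry inversely proportional to the shifted vehicle index and retune the last vehicle. To leading order, each vehicle then takes its place as soon as the first wave reaches it. The total error is asymptotic to $N^3/(6c_+^2)$, where $c_+$ is the forward signal velocity. This improves on the original tuning by an asymptotic factor of at least $6+4\sqrt2$, at the price of higher peak speeds. It is optimal among asymptotically uniform controllers with the same limiting parameters. If the gains are bounded by $G\ge a^2/2$, where $a$ is the friction, the least error of asymptotically uniform controllers is asymptotic to $N^3/(3G)$. For arbitrary vehicle-dependent gains, this constant is sharp as $G\to\infty$.

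## 1. Introduction

In a platoon without communication, a maneuver of the leader has to be passed on from one vehicle to the next. The resulting transient grows with the length of the platoon, and it depends strongly on how each vehicle weights its two neighbors.

Equal weights give a slow, oscillatory response. A fixed preference for the front neighbor in both position and velocity gives exponentially large errors [1]. The accepted compromise keeps the position coupling symmetric and makes only the velocity coupling asymmetric [2, 3, 4, 5]. For identical vehicles, symmetry in position is necessary for string stability [6].

Herman, Martinec and Veerman [7] applied this scheme to vehicles with friction. They described the transient as a wave running back and forth along the platoon, estimated the total absolute error $E$, and minimized the estimate over three common parameters. Their optimum balances the speed of the reflected wave against its attenuation. Most of the error accumulates after the first wave has passed.

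In this paper we ask how much of this error is unavoidable. The answer is: only the part collected while the vehicles wait for the first wave. We give a controller whose position asymmetry fades along the platoon and whose error is asymptotic to $N^3/(6c_+^2)$ (Theorem 7). The construction applies to every tuning with nonnegative weights that satisfies the stability conditions of [7] and does not favor the rear velocity. For a fully symmetric tuning it even lowers the order of growth of $E$.

We then prove a matching lower bound for controllers that become uniform on average (Theorem 10). This solves the asymptotic optimization problem in that class when the gain bound is at least $a^2/2$ (Theorem 12). For arbitrary vehicle-dependent gains we solve it in the limit of a large gain bound (Theorem 13).

## 2. Model of the platoon

The leader has index $0$ and the followers have indices $1,\dots,N$. Let $x_i$ be the displacement of vehicle $i$ from its place in the standing formation. All states vanish for $t<0$, and $x_0(t)=t$ for $t\ge0$. The friction $a>0$ is given.

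We use the model of [7], but each follower may have its own parameters $\kappa_i=(g_{x,i},g_{v,i},\beta_{x,i},\beta_{v,i})$. The gains $g$ are nonnegative and the asymmetries $\beta$ lie in $[-1,1]$. In the notation of [7], $\beta=1-2\rho$. The front and rear couplings are
$$f_i(s)=\tfrac12\big[g_{x,i}(1+\beta_{x,i})+g_{v,i}(1+\beta_{v,i})s\big],$$
$$b_i(s)=\tfrac12\big[g_{x,i}(1-\beta_{x,i})+g_{v,i}(1-\beta_{v,i})s\big],$$
and the closed loop is
$$\dddot x_i+a\ddot x_i=f_i(\tfrac d{dt})(x_{i-1}-x_i)-b_i(\tfrac d{dt})(x_i-x_{i+1}).$$
The last vehicle has $\beta_{x,N}=\beta_{v,N}=1$, so $b_N=0$. The platoon is *uniform* if, apart from this convention, all $\kappa_i$ equal one vector $\kappa=(g_x,g_v,\beta_x,\beta_v)$. The couplings of $\kappa$ are denoted $f$ and $b$.

Put $P(s)=s^2(s+a)$. The transfer functions $T_i$ from $x_0$ to $x_i$ satisfy
$$PT_i=f_i(T_{i-1}-T_i)-b_i(T_i-T_{i+1}),\qquad T_0=1.\tag{1}$$
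Let $\chi_j$ be the determinant of the block of this tridiagonal system with indices $j,\dots,N$, and let $\chi_{N+1}=1$. The eigenvalues of the followers' dynamics are the zeros of $\chi_1$. Cramer's rule and elimination from the rear give
$$T_i=f_1\cdots f_i\frac{\chi_{i+1}}{\chi_1}=\mu_1\cdots\mu_i,\qquad \mu_j=\frac{f_j}{P+f_j+b_j(1-\mu_{j+1})}.\tag{2}$$
For real $s>0$ we have $0\le\mu_j<1$.

With $e_i=x_0-x_i$, the criterion of [7] is
$$E=\sum_{i=1}^NE_i,\qquad E_i=\int_0^\infty|e_i(t)|\,dt.$$
The Laplace transform of $e_i$ is $(1-T_i)/s^2$. Hence
$$|T_i(s)|\le1+|s|^2E_i\qquad(\operatorname{Re}s\ge0).\tag{3}$$

## 3. Relation to previous works

The paper [7] selects its parameters by requiring stability of the circular system, in which the vehicles form a ring. We use the same conditions, with the velocity asymmetry directed forward or absent.

**Definition 1.** The vector $\kappa$ is *regular* if
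$$\beta_x=0,\qquad 0<g_x<ag_v,\qquad 0\le\beta_v<\frac{ag_v-g_x}{\sqrt{2g_v^3}}.\tag{4}$$

The signal velocities found in [7] are
$$c_\pm=\frac{g_v\beta_v\pm\sqrt{g_v^2\beta_v^2+2ag_x}}{2a}.\tag{5}$$
For regular $\kappa$ we write
$$p=1/c_+,\qquad q=1/|c_-|,\qquad r=q/p\ge1,\qquad k=g_x/2.$$
Since $c_\pm$ are the zeros of $ac^2-g_v\beta_vc-k$, the last inequality in (4) is equivalent to $c_+<\sqrt{g_v/2}$. For $\beta_v>0$, the estimate of [7] for the uniform platoon reads
$$E\approx\frac{r(r+1)}{r-1}\,\frac{N^3}{3c_+^2}.\tag{6}$$
It rests on two conjectures from [4] that relate the ring to the path. We do not assume them.

Vehicle-dependent gains have been used before for other purposes. Khatir and Davison [8] obtain a form of string stability from gains that grow with the index. Barooah, Mehta and Hespanha [9] improve the stability margin by a small mistuning when the desired velocity is known to all vehicles. Lin, Fardad and Jovanović [10] optimize spatially varying gains for a variance criterion. Pates [11] removes amplification with heterogeneous dynamic controllers.

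The idea of matching the last vehicle to the incoming wave is taken from [12] and also appears in [11]. Absorption alone does not close the gaps opened by the wave. In our design the graded asymmetry closes them.

Lower bounds for heterogeneous strings were derived from complex analysis in [13], and a finite propagation speed was used for an impossibility result in [14]. Both concern string instability. We are not aware of an earlier sharp lower bound for $E$, or of a controller attaining one.

## 4. Analysis of the uniform system

For constant parameters, the sequence $y^i$ with $y=e^{-h}$ solves the interior equations (1) if
$$P=f(y^{-1}-1)+b(y-1)=(g_x+g_vs)(\cosh h-1)+(g_x\beta_x+g_v\beta_vs)\sinh h.\tag{7}$$
If $g_x\beta_x=0$ and $h=su$ with $u$ bounded, division by $s^2$ gives
$$\psi(u):=\tfrac12g_xu^2+g_v\beta_vu=a+s\big(1-\tfrac12g_vu^2\big)+O(s^2).\tag{8}$$
The two roots of (7) give the wave transfer functions of [6].

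**Lemma 2.** *Let $\kappa$ be regular. For $\operatorname{Re}s\ge0$, $s\ne0$, the roots $y$ of (7) are $\mu$ and $1/w$, where $|\mu|<1$, $|w|<1$ and $w=b\mu/f$. Both functions extend analytically to $s=0$, and*
$$\log\mu=-ps+Ds^2+O(s^3),\qquad \log w=-qs+D's^2+O(s^3),\qquad D,D'>0.\tag{9}$$

*Proof.* We first recall the argument of [7] that excludes $y=e^{\imath\phi}$. For $\phi=0$ we would have $P=0$. For $\phi=\pi$, equation (7) is a Hurwitz cubic in $s$. If it had an imaginary zero $s=\imath\omega$ for some $\phi\in(0,2\pi)$, its imaginary and real parts would give $\omega^2=g_v(1-\cos\phi)$ and
$$(ag_v-g_x)(1-\cos\phi)=g_v\beta_v|\omega\sin\phi|\le\beta_v\sqrt{2g_v^3}\,(1-\cos\phi).$$
This contradicts (4), so the cubic is Hurwitz for all these $\phi$.

Thus no root $y$ meets the unit circle. For large $s$ one root is small and the other is large, and by connectedness this separation persists. The product of the roots is $f/b$.

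At $s=0$, equation (8) has the simple roots $p$ and $-q$, with $\psi'(p)>0>\psi'(-q)$. The implicit function theorem gives (9) with
$$D=\frac{g_vp^2/2-1}{\psi'(p)},\qquad D'=\frac{g_vq^2/2-1}{|\psi'(-q)|}.$$
Both are positive because $q\ge p>\sqrt{2/g_v}$. ∎

The next lemma shows that a last vehicle with velocity gain $ac_+$ creates no unstable boundary mode.

**Lemma 3.** *For regular $\kappa$, $\operatorname{Re}s\ge0$ and $s\neq0$, we have $P+ac_+s(1-w)\ne0$.*

*Proof.* Suppose the expression vanishes, so that $w=1+s(s+a)/(ac_+)$. Equation (7) reads $Pw=(1-w)(b-fw)$, and therefore $(f-ac_+s)w=b$. We substitute $w$ and use $ac_+-g_v\beta_v=k/c_+$ to get
$$(s+a)(f-ac_+s)=ak.$$
Write $f-ac_+s=k+\ell s$ with $\ell$ real. Then $k+\ell(s+a)=0$, so $s$ is real and hence positive. This gives $w>1$, contrary to Lemma 2. ∎

## 5. Transients in the graded path system

In this section $\kappa$ is regular. Constants $C$, and those implied by $O(\cdot)$, depend only on $a$ and $\kappa$.

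**Definition 4.** Let $m\ge r+1$ be an integer and put $M=N+m$. The *graded platoon* is obtained from the uniform one by setting
$$\beta_{x,i}=\frac{1+r}{2(i+m)+1}\quad(i<N),\qquad g_{x,N}=\frac{ac_+^2}{M},\qquad g_{v,N}=ac_+.\tag{10}$$

For fixed $m$, a vehicle needs to know only its own index and whether it is the last one. We will show that its error is close to
$$e_i^0(t)=\begin{cases}t,&0\le t\le pi,\\ pi\,e^{-(t-pi)/(pm)},&t>pi.\end{cases}\tag{11}$$
This describes a vehicle that stands until the wave arrives and then moves to its place without overshoot. The corresponding transfer function is
$$T_i^0(s)=e^{-pis}\Big(1+\frac{pis}{1+pms}\Big).$$

To see where (10) comes from, divide (1) by $s^2$ and let $s\to0$. In a stable platoon the signed areas $I_i=\int e_i\,dt$ then satisfy
$$f_i(0)(I_i-I_{i-1})-b_i(0)(I_{i+1}-I_i)=a.$$
The weights (10) give $I_i-I_{i-1}=p^2(i+m)$, which matches the area of (11) to leading order. It remains to prove that the platoon is stable and that these areas hide no cancellation.

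We write $\sigma=|s|$, $L=\log(1/\sigma)$ and $\alpha=c_+/(8M)$. In the next two proofs, vehicle $i$ carries the label $n=m+i$. We denote by $X_m,\dots,X_M$ the solution of the follower equations (1) normalized by $X_M=1$. Where no $f_n$ vanishes, $s$ is an eigenvalue exactly when $X_m=0$, and otherwise $T_i=X_{m+i}/X_m$. At $s=0$ we have $X_n\equiv1$, so zero is not an eigenvalue.

### 5.1. Low frequencies

We use variation of constants, as in the asymptotic theory of difference equations [15]. The estimates have to remain uniform as the two waves merge at $s=0$.

**Lemma 5.** *There is $s_0\in(0,1/e)$, independent of $m$ and $N$, with the following property. If $0<\sigma\le s_0$ and $\operatorname{Re}s\ge-\alpha$, then $s$ is not an eigenvalue of the graded platoon, and*
$$T_i=T_i^0e^{Dis^2+\eta_i},\qquad|\eta_i|\le CL^2\min(i\sigma^2,\sigma)(1+i\sigma^2).\tag{12}$$

*Proof.* We decrease $s_0$ finitely many times during the proof.

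*Step 1: elementary bounds.* Put $\delta=1-\mu$ and $\theta=\mu w=b\mu^2/f$. From (9) and $\operatorname{Re}s^2=2(\operatorname{Re}s)^2-\sigma^2$ we obtain
$$|\mu|\le e^{1/(4M)},\quad|\theta|\le e^{C/M-D\sigma^2},\quad\delta=ps+O(\sigma^2),\quad1-\theta=(p+q)s+O(\sigma^2).\tag{13}$$
For $0\le n\le M$, the numbers $1+n\delta$ and $1+nps$ have real part at least $1/2$. Their moduli are therefore comparable to $1+n\sigma$. In particular,
$$f_M=(ac_+^2/M)(1+Mps)\ne0.$$
The other $f_n$ are bounded away from zero. Splitting the sums at $l=\sigma^{-2}$ gives
$$\sum_{l=n}^{j}\frac1l\le CL+\sigma^2(j-n),\qquad\sum_{l\ge1}\frac{e^{-D\sigma^2|l-n|/2}}{l}\le CL.\tag{14}$$

*Step 2: an approximate solution.* Let
$$Z_n=\mu^n(1+n\delta),\qquad\text{so that}\qquad Z_{n-1}-Z_n=n\delta^2\mu^{n-1}.$$
Its residual is $R_n=PZ_n-f_n(Z_{n-1}-Z_n)+b_n(Z_n-Z_{n+1})$.

For $n<M$ we have $f_n=f+k\beta_n$ and $b_n=b-k\beta_n$, where $\beta_n=(1+r)/(2n+1)$. Equation (7) gives $P\mu=\delta(f-b\mu)$. Therefore
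$$R_n=\mu^{n-1}\delta\Big[f(1-\theta)-k(1+r)\delta\Big(1-\frac{n+1}{2n+1}\delta\Big)\Big].$$
Both terms in the bracket equal $k(p+q)s+O(\sigma^2)$, so $R_n=\mu^{n-1}O(\sigma^3)$.

At the last vehicle,
$$R_M=\mu^{M-1}\big[P\mu(1+M\delta)-ac_+^2\delta^2(1+Mps)\big].$$
Here both terms in the bracket equal $as^2(1+Mps)(1+O(\sigma))$. The relative residuals $\varrho_n=R_n/(f_nZ_{n-1})$ thus satisfy
$$|\varrho_n|\le C\sigma^2/n\quad(n<M),\qquad|\varrho_M|\le C\sigma^2.\tag{15}$$

*Step 3: variation of constants.* Write $X_n=Z_nY_n/Z_M$ and $\Delta_n=Y_{n-1}-Y_n$. Then $Y_M=1$, $\Delta_M=\varrho_M$, and for $n<M$ equation (1) becomes
$$\Delta_n=\theta_n\Delta_{n+1}+\varrho_nY_n,\tag{16}$$
where
$$\theta_n=\frac{b_nZ_{n+1}}{f_nZ_{n-1}}=\theta\,\frac{2n-r}{2n+2+r}\,\frac{1+(n+1)\delta}{1+(n-1)\delta}\,\big(1+O(\sigma/n)\big).$$
Since $r\ge1$, the first fraction on the right is at most $(2n-1)/(2n+3)$. Its product over the labels $n,\dots,j-1$ is at most $(n/j)^2$. The product of the second fraction telescopes and is $O((j/n)^2)$. By (13) and (14), for any fixed $K\ge0$ and sufficiently small $s_0$,
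$$\prod_{l=n}^{j-1}|\theta_l|\Big(1+\frac{K\sigma L}{l}\Big)\le Ce^{-D\sigma^2(j-n)/2},\tag{17}$$
with $C$ independent of $K$.

Define $H_{m+1}=1$ and $H_{n+1}=1+\theta_nH_n$. The differences $\tilde H_n=H_n-(1-\theta)^{-1}$ satisfy
$$\tilde H_{n+1}=\theta_n\tilde H_n+\frac{\theta_n-\theta}{1-\theta},$$
and $\theta_n-\theta=O(1/n)$. Estimate (17) with $K=0$, together with (14), yields
$$|H_n|\le CL/\sigma.\tag{18}$$
Now put $W_n=Y_n+H_n\Delta_n$. Then $W_{m+1}=Y_m$, and (16) gives
$$Y_n=W_{n+1}-\theta_nH_n\Delta_{n+1},\qquad W_n=W_{n+1}+H_n\varrho_nY_n.\tag{19}$$

*Step 4: induction from the rear.* We claim that, for a suitable constant $A$,
$$W_n\ne0,\qquad|\zeta_n|\le A\sigma^2L,\qquad\text{where }\zeta_n=\Delta_n/W_n,\quad m<n\le M.\tag{20}$$
At $n=M$ we have $W_M=1+O(\sigma L)$ and $\zeta_M=O(\sigma^2)$.

Assume (20) for all labels above $n$. For $n\le l<M$, the first identity in (19) gives $Y_l/W_{l+1}=1+O(A\sigma L^2)$. This has modulus at most $2$ if $s_0$ is small in terms of $A$. The second identity then gives
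$$W_l/W_{l+1}=1+O(\sigma L/l),\tag{21}$$
with a constant independent of $A$. In particular $W_n\ne0$. By (16),
$$|\zeta_l|\le(1+K\sigma L/l)\big(|\theta_l||\zeta_{l+1}|+2|\varrho_l|\big),$$
with $K$ independent of $A$. We iterate this and use (14), (15) and (17). The result is $|\zeta_n|\le C\sigma^2L$, with $C$ independent of $A$. Taking $A\ge C$ and then choosing $s_0$ closes the induction.

*Step 5: conclusion.* Since $Y_m=W_{m+1}\ne0$, the point $s$ is not an eigenvalue. By (18) and (20), $Y_n/W_n=1+O(\sigma L^2)$. Together with (21) and (14), this gives
$$Y_{m+i}/Y_m=\exp O\big(\sigma L^2(1+i\sigma^2)\big).$$
We also have $Y_{n-1}/Y_n=1+\zeta_nW_n/Y_n=1+O(\sigma^2L)$, and so
$$Y_{m+i}/Y_m=\exp O(i\sigma^2L).$$
We use the first estimate if $i\sigma>1$ and the second otherwise. Finally,
$$\frac{Z_{m+i}}{Z_m}=T_i^0\,(\mu e^{ps})^i\Big[1+\frac{i(\delta-ps)}{(1+m\delta)(1+(m+i)ps)}\Big].$$
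The bracket is $1+O(\min(i\sigma^2,\sigma))$, and $(\mu e^{ps})^i=\exp(Dis^2+O(i\sigma^3))$. This proves (12). ∎

### 5.2. Remaining frequencies

**Lemma 6.** *There are $\lambda<1$, $m_0$ and $N_0$ such that the following holds for $m\ge m_0$ and $N\ge N_0$. If $\sigma\ge s_0$ and $\operatorname{Re}s\ge-\alpha$, then $s$ is not an eigenvalue and $|T_i(s)|\le C\lambda^i\sigma^{-2}$.*

*Proof.* Choose $S$ so that $|P|\ge4(|f_n|+|b_n|)$ for $\sigma\ge S$ and all $n,m,N$. There the system (1) is strictly diagonally dominant. By induction from the rear, every factor $\mu_j$ in (2) has modulus at most $\min(1/2,C\sigma^{-2})$. This proves the claim for $\sigma\ge S$.

Now let $s_0\le\sigma\le S$. For large $m_0$, the remaining points lie in a small neighborhood of a compact set covered by Lemmas 2 and 3. On this neighborhood $|\mu|,|w|\le\lambda_0<1$, and $f$, $\mu$ and $P+ac_+s(1-w)$ are bounded away from zero. Fix $\lambda$ with $\max(\lambda_0,1/2)<\lambda<1$, and decompose
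$$(X_n,X_{n-1})=A_n(1,\mu^{-1})+B_n(1,w).$$
Because $f_M=ac_+s+O(1/m)$, the coefficient
$$A_M=\frac{P+f_M(1-w)}{f_M(\mu^{-1}-w)}$$
is bounded away from zero. Hence $|B_M|\le K|A_M|$ for some constant $K\ge1$.

The matrix taking $(A_{n+1},B_{n+1})$ to $(A_n,B_n)$ is $\operatorname{diag}(\mu^{-1},w)+O(1/m)$. For large $m_0$ it preserves the cone $|B|\le K|A|$, and inside this cone
$$|A_n|\ge\lambda^{-1}|A_{n+1}|,\qquad|B_n/A_n|\le\lambda^2|B_{n+1}/A_{n+1}|+C/m.$$
For large $m_0$ and $N_0$ we get $|B_{m+1}|\le|A_{m+1}|/2$, so $|X_m|\ge|A_{m+1}|/2>0$. Also $|X_{m+i}|\le(1+K)\lambda^{i-1}|A_{m+1}|$, which completes the proof. ∎

### 5.3. Shape of the transient

**Theorem 7.** *Let $\kappa$ be regular, $m\ge m_0$ and $N\ge N_0$. All eigenvalues of the graded platoon have real part less than $-c_+/(8M)$. For $1\le i\le N$ and $t\ge0$,*
$$\int_0^\infty|e_i-e_i^0|\,dt\le CM^{1/2}i^{5/4},\tag{22}$$
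$$-Ci^{2/3}\le e_i(t)\le i/c_++Ci^{2/3},\tag{23}$$
$$|\dot x_i(t)|\le\min\big\{C\sqrt i,\ (1+i/m)(1+Ci^{-1/3})\big\},\qquad|\ddot x_i(t)|\le C.\tag{24}$$
*In particular, as $N\to\infty$ with $m/N$ bounded,*
$$E=\frac{N^3+3mN^2}{6c_+^2}+O(N^{11/4}),\tag{25}$$
*where the last constant also depends on the bound for $m/N$.*

*Proof.* Lemmas 5 and 6 locate the eigenvalues. In the strip $-\alpha\le\operatorname{Re}s\le0$ we have
$$|T_i^0|\le C(1+i\sigma),\qquad|e^{Dis^2}|\le Ce^{-Di\sigma^2}.$$
On the imaginary axis also $|T_i^0|\le1+i/m$. We may assume that $s_0$ was chosen so small that $|\eta_i|\le1+Di\sigma^2/2$ in (12). After increasing $\lambda<1$ if necessary, the difference $Q_i=T_i-T_i^0e^{Dis^2}$ satisfies in the strip
$$|Q_i|\le\begin{cases}CL^2\min(i\sigma^2,\sigma)\,|T_i^0|\,e^{-Di\sigma^2/4},&\sigma\le s_0,\\ C\lambda^i\sigma^{-2},&\sigma\ge s_0.\end{cases}\tag{26}$$
In particular $|Q_i|/\sigma^2\le CiL^2e^{-Di\sigma^2/4}$ for $\sigma\le s_0$.

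The transform of $e_i^0-e_i$ is
$$\frac{Q_i}{s^2}+T_i^0\,\frac{e^{Dis^2}-1}{s^2}.$$
On the line $\operatorname{Re}s=-\alpha$, the first term has $L^2$ norm $O(i^{3/4}\log^2 2i)$. The second is bounded by $C\min(i^{3/2},i/\sigma)$, so its norm is $O(i^{5/4})$. Both $e_i$ and $e_i^0$ decay exponentially at a rate greater than $\alpha$. Plancherel's theorem gives
$$\int_0^\infty e^{2\alpha t}|e_i-e_i^0|^2dt\le Ci^{5/2},$$
and the Cauchy–Schwarz inequality gives (22). Since $\int e_i^0\,dt=p^2(i^2/2+im)$, summation gives (25).

For the pointwise bounds, let $\Gamma_i$ be the centered Gaussian density of variance $2Di$. Put $x_i^0=x_0-e_i^0$ and $d_i=x_i-\Gamma_i*x_i^0$, with $x_i$ and $x_i^0$ equal to zero for $t<0$. The Fourier transform of $d_i$ is $Q_i/s^2$ at $s=\imath\omega$. Fourier inversion and (26) give
$$|d_i|\le C\sqrt i\,\log^2 2i,\qquad|\dot d_i|\le C\min(\sqrt i,\,1+i/m)\,i^{-1/2}\log^2 2i.$$
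We have $e_i=\Gamma_i*e_i^0+(x_0-\Gamma_i*x_0)-d_i$. The first term lies in $[0,pi]$ and the second is $O(\sqrt i)$. This proves (23).

The velocity $\dot x_i^0$ is a delayed unit step plus a nonnegative pulse of height $i/m$ and area $pi$. Hence
$$0\le\Gamma_i*\dot x_i^0\le1+\min(i/m,\,C\sqrt i),$$
which gives the bound on $\dot x_i$. Finally, $\ddot x_i$ has the transform $T_i$, and (26) shows that $\int|T_i(\imath\omega)|\,d\omega\le C$. ∎

By (23), the graded platoon is flock stable in the sense of [4, 7]: it is asymptotically stable, and its largest error grows subexponentially in $N$. Its overshoot is $o(N)$.

## 6. Scaling of the absolute error

### 6.1. Error collected before the wave arrives

A vehicle that stands still until time $t_0$ collects the error $t_0^2/2$. The platoon has no exact dead time, however, and $T_i$ may have zeros in the right half-plane. The next lemma obtains an asymptotic dead time from a bound on a real interval. The potential theory used here and below is standard [16].

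**Lemma 8.** *Let $\tau>0$, $0<s_1<s_2$ and $\Lambda=\log(s_2/s_1)$. Suppose that a sequence of platoons with $N\to\infty$ satisfies $T_i(s)\le\exp(-\tau is+o(N))$, uniformly for $i\le N$ and $s\in[s_1,s_2]$. Then*
$$\liminf\frac E{N^3}\ge\frac16\Big(\frac{\tau\Lambda}{1+\Lambda}\Big)^2.$$

*Proof.* By Fatou's lemma,
$$\liminf\frac E{N^3}\ge\int_0^1\liminf\frac{E_{\lceil\xi N\rceil}}{N^2}\,d\xi.\tag{27}$$
Fix $\xi\in(0,1]$ and put $i=\lceil\xi N\rceil$. Pass to a subsequence on which $E_i/N^2$ tends to its lower limit, which we may assume finite. By (3), there is a constant $K$ such that $F=T_i/(K(1+Ns)^2)$ has modulus at most $1$ in the right half-plane.

Consider
$$V(s)=\frac1{2\Lambda}\int_{s_1}^{s_2}\log\Big|\frac{s+y}{s-y}\Big|\,dy.$$
This function is bounded and continuous in the closed right half-plane, harmonic in the open half-plane off $[s_1,s_2]$, and zero on the imaginary axis. Near the origin, $V(s)=\operatorname{Re}s+O(|s|^3)$. For $s\in[s_1,s_2]$,
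$$V(s)\le\frac s{2\Lambda}\int_0^{e^\Lambda}\log\Big|\frac{1+y}{1-y}\Big|dy=\frac s{2\Lambda}\int_{e^\Lambda-1}^{e^\Lambda+1}(1+\log y)\,dy\le s\,\frac{1+\Lambda}\Lambda.$$

Let $0<t_0<\xi\tau\Lambda/(1+\Lambda)$. For large $N$, the function $\log|F|+Nt_0V$ is nonpositive on $[s_1,s_2]$ and on the imaginary axis. It is subharmonic and bounded above in the rest of the half-plane, so it is nonpositive there too. Consequently,
$$\limsup|T_i(z/N)|\le K|1+z|^2e^{-t_0\operatorname{Re}z}\qquad(\operatorname{Re}z>0).$$

The measures $N^{-1}e_i(Nt)\,dt$ have total variation $E_i/N^2$ and Laplace transform $(1-T_i(z/N))/z^2$. Let $\nu$ be a weak-* limit point. For $\operatorname{Re}z\ge1$, the transform of $\nu-t\,dt$ is $O(e^{-t_0\operatorname{Re}z})$. By the Paley–Wiener theorem, $\nu=t\,dt$ on $[0,t_0)$.

Total variation is lower semicontinuous, so $\lim E_i/N^2\ge t_0^2/2$. We let $t_0$ increase to its upper bound and use (27). ∎

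### 6.2. A limit on the signal velocity

**Definition 9.** A sequence of platoons with $N\to\infty$ is *asymptotically uniform* with limit $\kappa$ if its gains are uniformly bounded, the numbers $f_i(1)$ are uniformly bounded away from zero, and
$$\frac1N\sum_{i=1}^N|\kappa_i-\kappa|\to0.$$

The parameters may depend on both $i$ and $N$, and $o(N)$ vehicles may differ substantially from the rest. Graded platoons belong to this class. We do not require the limit to be regular.

**Theorem 10.** *Let a sequence of platoons be asymptotically uniform with limit $\kappa$, and suppose that $\liminf E/N^3<\infty$. Then $g_x\beta_x=0$, the velocity (5) satisfies $0<c_+\le\sqrt{g_v/2}$, and*
$$\liminf\frac E{N^3}\ge\frac1{6c_+^2}\ge\frac1{3g_v}.$$

*Proof.* Pass to a subsequence on which $E/N^3$ tends to its lower limit. For $s>0$, the map
$$y\mapsto\frac f{P+f+b(1-y)}$$
is nondecreasing and convex, and it sends $[0,1]$ into $(0,1)$. It has one fixed point $e^{-h(s)}$, and $h>0$ solves (7). The iterates starting from $0$ and $1$ converge monotonically to this point. By Dini's theorem, the convergence is uniform on compact subsets of $s>0$.

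For fixed $j$ and $\varepsilon$, all but $o(N)$ blocks of $j$ consecutive vehicles have parameters within $\varepsilon$ of $\kappa$. Hence (2) gives $N^{-1}\sum|\mu_i-e^{-h}|\to0$. The $\mu_i$ are bounded away from zero, so
$$\log T_i(s)=-ih(s)+o(N),\tag{28}$$
uniformly in $i$ and on compact subsets of $s>0$.

By (2) and (3), $T_N$ has no zeros or poles in the open right half-plane. For a suitable constant $K$, the function
$$U_N(s)=-\frac1N\log\Big|\frac{T_N(s)}{KN^3(1+s)^2}\Big|$$
is therefore positive and harmonic there. By Harnack's inequality, $U_N(s)/s$ is nonincreasing for $s>0$. By (28), so is $h(s)/s$. Let $p\in(0,\infty]$ be its limit as $s\downarrow0$.

For each $\tau<p$ we have $h(s)\ge\tau s$ on some interval $(0,s_2]$. Lemma 8 with $s_1\downarrow0$ gives $\lim E/N^3\ge p^2/6$. In particular $p$ is finite.

The terms of order $s$ in (7) now give $g_x\beta_x=0$. Thus (8) applies to $u=h(s)/s$. It gives $\psi(p)=a$, that is, $p=1/c_+$. Moreover, $\psi'(p)\ge a/p>0$ and $u\le p$, so $\psi(u)\le a$ for small $s$. The term of order $s$ in (8) forces $g_vp^2\ge2$. ∎

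For fixed $m$, the graded platoon attains the first bound of Theorem 10.

### 6.3. Comparison with the uniform platoon

To make the comparison independent of the conjectures behind (6), we prove the half of (6) that we need.

**Lemma 11.** *For a uniform platoon with regular $\kappa$,*
$$\liminf\frac E{N^3}\ge\frac{r(r+1)}{3(r-1)c_+^2}.$$
*For $\beta_v=0$, that is $r=1$, the right-hand side is infinite.*

*Proof.* Lemma 2 and the equation of the last vehicle give
$$T_i=\frac{\mu^i+R\mu^Nw^{N-i}}{1+R\mu^Nw^N},\qquad R=\frac{(f+b)(\mu^{-1}-1)-P}{(f+b)(1-w)+P}.$$
As $s\to0$, $R\to1/r$. For $i=\lceil\xi N\rceil$ and $z>0$, it follows that
$$\frac{1-T_i(z/N)}{z^2}\to\frac{1-e^{-p\xi z}-r^{-1}e^{-(p+q-q\xi)z}+r^{-1}e^{-(p+q)z}}{z^2\,(1+r^{-1}e^{-(p+q)z})}.$$
This is the transform of the train of trapezoids described in [7]. They have disjoint interiors, alternating signs, and areas $r^{-j}p\xi(p+q)(1-\xi/2)$ for $j\ge0$. As in Lemma 8, $\liminf E_i/N^2$ is at least the sum of these areas. Integration in (27) finishes the proof. ∎

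Grading with fixed $m$ therefore reduces the error by an asymptotic factor of at least
$$\frac{2r(r+1)}{r-1}\ge6+4\sqrt2\approx11.66.$$
The minimum is at $r=1+\sqrt2$. For a fully symmetric tuning, the factor tends to infinity with $N$.

## 7. Optimization of the parameters

As in [7], we limit the controller by a common bound $g_{x,i},g_{v,i}\le G$.

**Theorem 12.** *Let $G\ge a^2/2$. Among asymptotically uniform sequences with gains at most $G$, the least value of $\liminf E/N^3$ is $1/(3G)$. It is attained as a limit by asymptotically stable graded platoons.*

*Proof.* The lower bound is Theorem 10. For the upper bound, take $g_v=G$ and $0<g_x<\min(G,aG)$. Then
$$\beta^*=\frac{aG-g_x}{\sqrt{2G^3}}\in(0,1).$$
The tunings with $\beta_x=0$ and $0\le\beta_v<\beta^*$ are regular, and $c_+\uparrow\sqrt{G/2}$ as $\beta_v\uparrow\beta^*$. The gains (10) of the last vehicle respect the bound for large $N$, because $ac_+<a\sqrt{G/2}\le G$.

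For each such $\beta_v$ and $m=m_0$, formula (25) gives $E/N^3\to1/(6c_+^2)$. Letting $\beta_v\uparrow\beta^*$ sufficiently slowly with $N$ gives the required sequence. ∎

We finally drop asymptotic uniformity. Let $E_N^*(G)$ be the infimum of $E$ over all platoons of Section 2 with gains at most $G$, and put
$$\mathcal E(G)=\liminf_{N\to\infty}E_N^*(G)/N^3.$$

**Theorem 13.** *For every $G>0$ we have $\mathcal E(G)>0$. For $G\ge a^2/2$ we have $\mathcal E(G)\le1/(3G)$. For fixed friction, $3G\,\mathcal E(G)\to1$ as $G\to\infty$.*

*Proof.* For $s>0$, formula (2) gives
$$\mu_j\le\frac{G(1+s)}{P+G(1+s)}<1.$$
Lemma 8 on any fixed interval proves the first claim. The second follows from Theorem 12.

For the third, replace $s$ by $\sqrt G\,s$. This multiplies $E$ by $G$. In the new units $g_{v,i}\le1$, and both the friction and the position gains are at most $\varepsilon=\max(a,1)/\sqrt G$. We must show that $\liminf E/N^3\ge1/3-o(1)$ as $\varepsilon\to0$, so we may assume $E\le N^3$. The argument is of Bernstein–Walsh type [16].

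Let $\gamma$ be the Green function of the complement of $[-\imath\sqrt2,\imath\sqrt2]$ with pole at infinity. For $s>0$, $\gamma(s)=\operatorname{arsinh}(s/\sqrt2)$. Fix $0<\tau<\sqrt2$ and $\Lambda>0$. Choose $s_1<s_2$ with $\log(s_2/s_1)=\Lambda$, and then $\eta>0$, so that
$$2\gamma(s)-3\eta\ge\tau s\qquad\text{on }[s_1,s_2].\tag{29}$$
The set $\Omega=\{\gamma\ge\eta\}$ is the exterior of an ellipse and contains $[s_1,s_2]$. The constants below depend only on $\eta$.

Let $J_j$ be the real symmetric tridiagonal matrix with the same diagonal, and the same products of opposite off-diagonal entries, as the block $j,\dots,N$ of the weighted velocity Laplacian. These two matrices have the same characteristic polynomial. By Gershgorin's theorem, the spectrum of $J_j$ lies in $[0,2]$. Hence
$$\|(s^2+J_j)^{-1}\|\le C/(1+|s|^2)\qquad\text{on }\Omega.$$

Divide the corresponding block of (1) by $s$ and symmetrize it in the same way. For the off-diagonal entries choose the square roots nearest to those of $J_j$. The resulting matrix $\mathcal A_j(s)$ satisfies
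$$\|\mathcal A_j-s^2-J_j\|\le C\sqrt\varepsilon\,(1+|s|)\qquad\text{on }\Omega.$$
For small $\varepsilon$ it is invertible there. By (2),
$$T_i=\prod_{j\le i}\frac{f_j}{s}\,(\mathcal A_j^{-1})_{11},$$
so $T_i$ has no poles in $\Omega$.

On $\partial\Omega$, the spectral theorem gives
$$(\mathcal A_j^{-1})_{11}=\int_{[0,2]}\frac{d\nu_j(y)}{s^2+y}+O(\sqrt\varepsilon),$$
where $\nu_j$ is a probability measure. The integral is even in $s$. The segment $s^2+[0,2]$ avoids zero, so its reciprocals lie in an open half-plane whose boundary passes through the origin. By compactness of $\partial\Omega$, the integral is bounded away from zero, uniformly in $s$ and $\nu_j$.

For $\operatorname{Re}s\ge0$ we also have $|f_j(-s)|\le|f_j(s)|$. Thus, for small $\varepsilon$,
$$|T_i(-s)|\le e^{\eta i}|T_i(s)|$$
on the right half of $\partial\Omega$. By (3), $|T_i|\le CN^3e^{\eta i}$ on the whole ellipse.

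At infinity $T_i=O(|s|^{-2i})$. The subharmonic function $\log|T_i|+2i\gamma$ is therefore bounded above in $\Omega$, and the maximum principle gives
$$|T_i(s)|\le CN^3e^{-i(2\gamma(s)-3\eta)}\qquad\text{on }\Omega.$$
By (29) and Lemma 8, for all sufficiently small $\varepsilon$,
$$\liminf\frac E{N^3}\ge\frac16\Big(\frac{\tau\Lambda}{1+\Lambda}\Big)^2.$$
Letting $\tau\uparrow\sqrt2$ and $\Lambda\to\infty$ gives $1/3$. ∎

## 8. Optimization results

We evaluate the formulas for the example of [7], with $a=2$ and $G=10$. The tuning recommended there is $g_x=6.2$, $g_v=10$, $\beta_v=0.2$. It has $c_+\approx1.842$ and $r\approx2.188$, so (10) becomes
$$\beta_{x,i}\approx\frac{3.188}{2(i+m)+1},\qquad g_{x,N}\approx\frac{6.783}{N+m},\qquad g_{v,N}\approx3.683.$$

| Controller | $E/N^3$ as $N\to\infty$ (rounded) |
|---|---|
| Recommended tuning, uniform | at least 0.577 |
| Any regular tuning with gains at most 10, uniform | at least 0.389 |
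| Recommended tuning, graded with $m=\lceil rN\rceil$ | 0.372 |
| Recommended tuning, graded with fixed $m$ | 0.049 |
| Optimum of Theorem 12 | 0.033 |

These values come from the asymptotic formulas. We have not simulated the system or estimated the thresholds $m_0$ and $N_0$.

The smallest errors have a price. For fixed $m$, the last vehicle removes an error of about $N/c_+$ in a time $o(N)$. Its peak speed is therefore unbounded in $N$, although its acceleration is bounded by (24). We do not claim string stability for this design.

Taking $m$ proportional to $N$ keeps all speeds bounded. With $m=\lceil rN\rceil$, the peak speed of the last vehicle is at most $1+1/r+o(1)\approx1.46$. This is the value that the wave description of [7] predicts for the uniform platoon, and the total error is still lower by more than a third.

## 9. Conclusion

We asked how much of the total absolute error of a platoon with friction can be removed using relative nearest-neighbor measurements alone. For every regular tuning, a fading position asymmetry and a matched last vehicle remove, to leading order, everything except the error collected before the first wave arrives. No asymptotically uniform controller with the same limit does better.

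In that class, a cubic error requires $c_+\le\sqrt{g_v/2}$. With gains bounded by $G\ge a^2/2$, the least error is asymptotic to $N^3/(3G)$, independently of the friction. Arbitrary vehicle-dependent gains can improve this constant only by a factor that tends to one as $G\to\infty$. Whether they improve it at a fixed $G$ remains open.
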